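# Beeping an MIS under adversarial wake-up, and the trade-off between time and beeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Afek, Alon and Bar-Joseph showed that $n$ anonymous nodes that beep in synchronous rounds, and know a bound $N\ge n$, can select a maximal independent set (MIS) in $O(\log^2N)$ rounds. Apart from one wake-up beep per node, their algorithm sends $O(\mu)$ beeps in expectation, where $\mu$ is the expected size of the MIS. It needs collision detection, and it needs beeps to wake sleeping nodes.

We remove both assumptions and reduce the time to $O(\log N)$ with high probability. Time is counted from each node's own wake-up, under an adaptive adversarial schedule and with no global clock. The expected number of beeps sent by nodes that are not yet settled is $O(\mu)$; settled MIS nodes keep beeping. The best earlier bound we know in this model is $O(\log^2N\log n)$ rounds.

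In the original model we determine the worst-case trade-off between time and beeps for terminating algorithms, again leaving out wake-up beeps. For $2\le B\le N$, a budget of $O(B\mu)$ expected beeps requires and allows $\Theta(\log n+\log N/\log B)$ rounds. Without collision detection, for $2\le k\le N$, a budget of $O(k\log N)$ rounds requires and allows $\Theta(\mu\log N/\log k)$ expected beeps.

## 1 Introduction

During the development of a fly, some cells become sensory organ precursors and inhibit the cells that touch them. Afek et al. [1] observed that the outcome is a maximal independent set: no two selected cells are adjacent, and every other cell is adjacent to a selected one. The cells reach it without counting their neighbors, using signals that carry no content. The beeping model [7] captures this kind of communication, and also describes radios that only sense a carrier.

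Afek, Alon and Bar-Joseph [2] developed this observation into an algorithm that runs in $O(\log^2N)$ rounds, given a bound $N$ on the number of nodes. Apart from one wake-up beep per node, it sends $O(\mu)$ beeps in expectation, where $\mu$ is the expected size of the selected set. On a clique this is a constant.

The algorithm relies on two assumptions. A beeping node must hear whether a neighbor is also beeping. A sleeping node must be woken by a beep, so that neighbors can align their phases. Later work reduced the time to $O(\log n)$, but with $\Theta(n)$ beeps [13], or dropped both assumptions, but with $O(\log^2N\log n)$ rounds [3].

We show that these improvements can be had together. Section 4 gives an algorithm with $O(\log N)$ states that uses neither assumption and has no phases. An adaptive adversary decides when each node wakes. With probability $1-\varepsilon$, a node's status is permanently settled $O(\log N+\log(1/\varepsilon))$ rounds after it wakes, even if its neighbors continue to wake. The expected number of beeps sent by unsettled nodes is $O(\mu)$. Settled MIS nodes keep beeping so that late neighbors notice them, and these beeps are not counted. The time is optimal when $N$ is polynomial in $n$.

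In Section 5 we return to the wake-up model of [2] and derive terminating algorithms. Here every beep other than the wake-up beep is counted. The table compares the bounds. Time bounds hold with high probability, beep bounds hold in expectation, and $B$ and $k$ are parameters between $2$ and $N$.

| Wake-up | Collision detection | Earlier work | This paper |
|---|---|---|---|
| adversarial | no | $O(\log^2N\log n)$ rounds [3] | $O(\log N)$ rounds, $O(\mu)$ beeps by unsettled nodes |
| on beep | yes | $O(\log^2N)$ rounds, $O(\mu)$ beeps [2]; $O(\log n)$ rounds, $O(n)$ beeps [13] | $O(\log n+\frac{\log N}{\log B})$ rounds, $O(B\mu)$ beeps |
| on beep | no | $O(\log^3N)$ rounds [2]; $O(\log^2N)$ rounds [6, 13] | $O(k\log N)$ rounds, $O(\mu\frac{\log N}{\log k})$ beeps |

With $B=2$, the second row keeps the termination, error-free output and beep bound of the main algorithm of [2], in $O(\log N)$ rounds.

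Section 6 also removes the knowledge of $N$ under adversarial wake-up. The guarantee there is weaker: the time is subpolynomial, and it is counted from the latest wake-up in the node's neighborhood. Section 7 proves that both trade-offs in the table are optimal in the worst case.

## 2 Related work

The closest work on adversarial wake-up is by Afek, Alon, Bar-Joseph, Cornejo, Haeupler and Kuhn [3]. Besides the bound above, they prove that some knowledge is needed: without it, deciding regardless of later wake-ups takes $\Omega(\sqrt{n/\log n})$ rounds. We take from them the idea that a node claiming membership beeps in a random pattern with bounded gaps, which both blocks its neighbors and reveals rivals. Resolving a competition one random bit at a time also appears in Métivier et al. [12].

Scott, Jeavons and Xu [13] introduced the feedback rule that we use: raise the beeping probability after silence, and lower it after a beep. This rule escapes the $\Omega(\log^2n)$ lower bound of [2], which concerns algorithms whose nodes share one probability. With collision detection and a simultaneous start they obtain $O(\log n)$ rounds and $O(1)$ expected beeps per node. Their count charges beeps to silent rounds in which a beep would have won, and our Lemma 4 refines that idea.

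Ghaffari [8, 9] proved bounds of the form $O(\log\Delta+\log(1/\varepsilon))$ for a single node under such dynamics, where $\Delta$ is the maximum degree. Casteigts, Métivier, Robson and Zemmari [6] analyze the algorithm of [13] by weighing the probability mass around a node against the node's survival, and our Lemma 2 is in that spirit. They also emulate collision detection at a logarithmic cost. Holzer and Lynch [11] obtain $O((\log\Delta+\log(1/\varepsilon))\log(1/\varepsilon))$ rounds for a single node, without collision detection and with a simultaneous start.

Giakkoupis, Turau and Ziccardi [10] give a version of [13] without phases and with a bounded range of probabilities. Given a degree bound, it is self-stabilizing in $O(\log n)$ rounds, but it needs collision detection. Theorem 1(c) removes that need. Banasik et al. [5] study a different energy measure, in which listening is also charged.

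## 3 Model

The network is an arbitrary graph $G=(V,E)$ with $n$ nodes. We write $\Gamma[v]$ for the set consisting of $v$ and its neighbors, and $d_v$ for the degree of $v$. We use $\log$ for the binary logarithm. Our assumptions are the following.

1. **Rounds.** Rounds have common boundaries, but nodes do not know the round number.

2. **Knowledge.** Nodes are anonymous and have private coins. Except in Section 6, they know a number $N\ge\max(n,2)$. In Section 4 it suffices that $N\ge2$ and $N>d_v$ for every $v$.

3. **Communication.** In each round an awake node beeps or listens. A listener learns whether at least one neighbor beeped. With *collision detection*, a beeping node learns this too.

4. **Wake-up.** Under *adversarial wake-up*, an adversary wakes any set of nodes before each round. It sees the whole past, but not future coins. Sleeping nodes neither beep nor hear. Under *wake-on-beep*, the model of [2], a sleeping node is also woken by a neighbor's beep.

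The running time of a node is counted from its own wake-up unless stated otherwise. A beep counts as one message, however many nodes hear it.

## 4 MIS algorithm for adversarial wake-up

Without collision detection, a node that beeps cannot tell whether it was alone. Verifying this before going on is what costs a logarithmic factor in [2, 6]. We let the node become a *candidate* at once. A candidate beeps at random, never listens twice in a row, and withdraws if it hears a beep. Other nodes may compete only after two silent rounds. A candidate with no rival therefore blocks its neighbors forever, although it never learns that it has won.

The algorithm is shown in Figure 1. Put
$$L=12+2\lceil\log N\rceil,\qquad q=2^{-L}.$$
A node's state consists of one of five modes and a probability $p\in\{q,2q,4q,\dots,1/4\}$. We call $q$ the *floor*.

| Mode | Action | After beeping | After hearing silence |
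|---|---|---|---|
| wait₂ | listen | | wait₁ |
| wait₁ | listen | | ready |
| ready | beep with probability $p$, else listen | loud | ready, and $p\leftarrow\min(2p,1/4)$ |
| loud | beep with probability $1/2$, else listen | loud | quiet |
| quiet | beep | loud | |

*Figure 1: Algorithm 1. A node wakes in mode wait₂ with $p=q$. Any listener that hears a beep enters wait₂ and sets $p\leftarrow\max(p/16,q)$.*

We regard a sleeping node as being in its initial state, so waking a node does not change the configuration. The *candidates* are the loud and the quiet nodes. A *leader* is a candidate with no candidate neighbor. A node $v$ is *stable* if $\Gamma[v]$ contains a leader. Let $I$ be the set of nodes that ever become leaders.

**Theorem 1** *Under adversarial wake-up and without collision detection, Algorithm 1 has the following properties.*

*(a) A leader remains a leader forever. Whatever happened before a node $v$ wakes, with probability at least $1-\varepsilon$ it is stable $O(\log N+\log(1/\varepsilon))$ rounds later. Hence $I$ is almost surely an MIS of the graph induced by the nodes that ever wake.*

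*(b) The expected number of beeps that $v$ sends before it is stable is at most $64\Pr[v\in I]+O(1/N)$. The expected total over all nodes is $O(\mathbb E|I|)$.*

*(c) If the states of the awake nodes are overwritten arbitrarily, then (a) holds for the execution that starts two rounds later.*

If $N\ge n$, each node can also make an irrevocable decision. After $C\log N$ rounds it outputs "in" if it is a candidate and "out" otherwise. By (a) and a union bound, all outputs agree with $I$ with probability at least $1-N^{-c}$, for $C$ large enough in terms of $c$.

We begin with safety. Call a configuration *consistent* if

- (i) every neighbor of a loud node is loud or in wait₂, and
- (ii) every neighbor of a quiet node is quiet, in wait₁ or in wait₂.

In a consistent configuration, adjacent candidates have the same mode, and a ready node has no candidate neighbor. Every configuration without candidates is consistent.

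**Lemma 1** *Consistency is preserved, and it holds two rounds after any configuration. From a consistent configuration on, every leader remains a leader.*

**Proof.** A node that is loud after a round beeped in that round. Each neighbor beeped too, heard the beep, or was asleep. So (i) holds after every round.

Suppose (i) holds before a round. A node that is quiet afterwards was loud and heard silence. Its neighbors were loud or in wait₂, and none of them beeped. So (ii) holds after the round.

Finally, all neighbors of a leader in a consistent configuration are in a waiting mode. None of them beeps or becomes a candidate in the next round, so the leader remains one. ∎

### 4.1 Round complexity

Give each node $u$ a weight according to its mode, and put $w(S)=\sum_{u\in S}w(u)$.

| Mode | wait₂ | wait₁ | ready | loud | quiet |
|---|---|---|---|---|---|
| $w(u)$ | $4p_u$ | $2p_u$ | $p_u$ | $1/4$ | $5/16$ |

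Every weight is at most $1$, and a node $u$ beeps with probability at most $4w(u)$.

Apart from the effect of the floor, the expected weight of a non-leader can grow for only one reason: the node is ready and hears silence. Had it beeped in that round, it would have become a leader. The next lemma uses this to charge the growth of an entire set to the probability that the set acquires a leader. For later use we allow a *growth factor* $g\ge2$, meaning that a ready node that hears silence sets $p\leftarrow\min(gp,1/4)$.

**Lemma 2** *Consider one round from a consistent configuration, and a set $S$ that contains no leader. Let $U$ be the event that $S$ contains no leader after the round, let $\sigma=1-\Pr[U]$, and let $w'$ denote the new weights. Then*
$$\mathbb E\big[w'(S)\mathbf 1_U\big]\le\tfrac78w(S)+g\sigma+4q|S|.$$

**Proof.** A listener $u$ that hears a beep gets weight at most $p_u/4+4q$. We bound the contribution of each $u\in S$.

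- If $u$ is asleep, then $w'(u)=4q$.
- If $u$ is awake and waiting, then $w'(u)\le w(u)/2+4q$, whatever it hears.
- If $u$ is quiet, then $w'(u)=1/4=\frac45w(u)$.
- If $u$ is loud, it has a loud neighbor, since it is not a leader. It beeps with probability $1/2$, and it listens and hears a beep with probability at least $1/4$. As $p_u\le1/4$,
$$\mathbb E[w'(u)]\le\tfrac12\cdot\tfrac14+\tfrac14\cdot\tfrac1{16}+\tfrac14\cdot\tfrac5{16}+4q=\tfrac78w(u)+4q.$$
- If $u$ is ready, let $Q_u$ be the event that no node of $\Gamma[u]$ beeps. Beeping contributes $p_u/4$ to the expected weight, and hearing a beep contributes at most $p_u/4+4q$. Hence
$$\mathbb E[w'(u)\mathbf 1_U]\le\tfrac12w(u)+4q+g\,p_u\Pr[Q_u\cap U].$$

It remains to prove that
$$\sum_{u\in S\text{ ready}}p_u\Pr[Q_u\cap U]\le\sigma.\tag{1}$$

Take an outcome of the round in $Q_u\cap U$, and change only the choice of $u$, so that it beeps. Nodes outside $\Gamma[u]$ are unaffected. The neighbors of $u$ were not candidates and do not beep, so they are not candidates in either outcome. The change therefore adds $u$ to the set of candidates as an isolated member, and leaves that set otherwise the same. In the new outcome, $u$ is the only leader in $S$.

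This map on outcomes is injective and multiplies probabilities by $p_u/(1-p_u)\ge p_u$. Thus
$$p_u\Pr[Q_u\cap U]\le\Pr[u\text{ is the only leader in }S\text{ after the round}].$$
The events on the right are pairwise disjoint and lie in the complement of $U$. This proves (1). ∎

Define the *height* of a node as $\log\frac1{4p}+j$, where $j=2$ in wait₂, $j=1$ in wait₁, and $j=0$ otherwise. In Algorithm 1 it lies between $0$ and $L$.

**Lemma 3** *Let the growth factor be $2$ and let $(d_v+1)q\le2^{-12}$. Start from a consistent configuration in which $v$ is awake and has height $h$. Against any adversary,*
$$\Pr[v\text{ is not stable after }t\text{ rounds}]\le(d_v+2)\,e^{(3h-t)/2000}.$$

**Proof.** Let $S=\Gamma[v]$. Call a round *rough* if some node of $S$ beeps in it, or if at its start $v$ is a candidate or is ready with $p_v=1/4$.

A round that is not rough lowers the height of $v$ by $1$. A rough round raises it by at most $6$. If $R$ of the $t$ rounds are rough, then $t-R\le h+6R$, and so
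$$R\ge(t-h)/7.\tag{2}$$

Given the past, a round is rough with probability at most $4w(S)$. If $v$ is a candidate or is ready with $p_v=1/4$, this holds because $w(S)\ge1/4$. Otherwise it follows from a union bound over $S$.

Put $\lambda=129/128$. Consider a round that starts with $v$ unstable, and let $\rho$ be the indicator that it is rough. By Lemma 2, conditionally on the past,
$$
\begin{aligned}
\mathbb E\big[\lambda^{\rho}(3+w'(S))\mathbf 1_U\big]
&\le3(1-\sigma)+\tfrac3{128}\cdot4w(S)+\lambda\left(\tfrac78w(S)+2\sigma+2^{-10}\right)\\
&\le3+\tfrac{999}{1024}w(S)+\lambda2^{-10}\\
&\le(1+2^{-11})(3+w(S)).
\end{aligned}
$$
The second line uses $2\lambda\le3$. Stability is permanent and initially $w(S)\le d_v+1$, so iterating gives
$$3\,\mathbb E\big[\lambda^R\,\mathbf 1\{v\text{ unstable after }t\text{ rounds}\}\big]\le(d_v+4)\,e^{t/2048}.$$
By (2) and $1/129\le\ln\lambda\le1/128$, the probability in the lemma is at most
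$$(d_v+2)\exp\left(\frac h{896}-\frac t{903}+\frac t{2048}\right)\le(d_v+2)\,e^{(3h-t)/2000}.\qquad∎$$

Since $h\le L$ and $d_v+2\le N+1$, taking $t\ge3L+2000\ln((N+1)/\varepsilon)$ proves Theorem 1(a). Lemma 3 applies to every consistent configuration, so Lemma 1 gives part (c).

### 4.2 Message complexity

Let $\tau_v$ be the number of rounds that $v$ starts awake and unstable. Let $X_v$ be the number of these rounds in which $v$ beeps or starts as a candidate. In the next lemma we condition on the history up to the wake-up of $v$.

**Lemma 4** *Suppose that $v$ starts with weight at most $4q$, the growth factor is always at most $g$, and $\mathbb E\tau_v<\infty$. Then*
$$\mathbb EX_v\le32g\Pr[v\in I]+128q(1+\mathbb E\tau_v).$$

**Proof.** Number the rounds from the wake-up of $v$. Let $a_t$ be the expectation of $w(v)\mathbf 1\{v\text{ unstable}\}$ at the start of round $t$. Then $a_1\le4q$, and $A=\sum_ta_t\le\mathbb E\tau_v$ is finite.

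An unstable node is not a leader. Applying Lemma 2 with $S=\{v\}$ whenever $v$ is unstable gives
$$a_{t+1}\le\tfrac78a_t+g\Pr[v\text{ becomes a leader in round }t]+4q\Pr[\tau_v\ge t].$$
A node becomes a leader at most once. Summing over $t$ yields
$$A\le8g\Pr[v\in I]+32q(1+\mathbb E\tau_v).$$

Given the past, a round that starts with $v$ unstable is counted by $X_v$ with probability at most $4w(v)$, because candidates have weight at least $1/4$. Hence $\mathbb EX_v\le4A$. ∎

Lemma 3 gives $\mathbb E\tau_v=O(\log N)$, and $q\le N^{-2}$. With $g=2$ we obtain $\mathbb EX_v\le64\Pr[v\in I]+O(1/N)$.

The additive term arises only for nodes that wake. Almost surely all of them lie in the closed neighborhood of $I$, so there are at most $N|I|$ of them. Therefore $\sum_v\mathbb EX_v=O(\mathbb E|I|)$. This completes the proof of Theorem 1.

## 5 Terminating algorithms

We now work in the wake-on-beep model and use the synchronization of [2, Section 4]. On waking, a node beeps once and then waits one round. Neighbors then start at most one round apart, and each starts after the other's wake-up beep.

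Each *slot* of the algorithm is simulated by three rounds. A beep is sent in the middle round, and the node listens in the others. A beep sent in slot $j$ therefore falls within slot $j$ of every neighbor.

We may thus assume that all nodes start together, at the cost of a factor $3$ in time. A component in which no node wakes is ignored. The $O(\mu)$ count in [2] leaves out the single wake-up beep of each node, and so do the counts below. With a simultaneous start that beep is not needed.

Both algorithms below run Algorithm 1 with all nodes initially ready and $p=q$. They use the following observation. If a leader and all its neighbors halt, the execution at the other nodes does not change. Indeed, those neighbors would never have beeped again, and only they can hear the leader.

### 5.1 With collision detection

**Theorem 2** *In the wake-on-beep model with collision detection, for every $2\le B\le N$ there is an algorithm that halts almost surely and never gives a wrong output. With probability at least $1-\varepsilon$, node $v$ halts within*
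$$O\left(\frac{\log N}{\log B}+\log\frac{d_v+1}\varepsilon\right)$$
*rounds. The expected number of beeps, other than wake-up beeps, is $O(B\mu)$.*

In particular, for any constant $c$, with probability at least $1-n^{-c}$ every node halts within $O(\log n+\log N/\log B)$ rounds of waking.

**Proof.** Round $B$ down to a power of two, and put $r=\lceil L/\log B\rceil$. A *step* consists of three slots.

1. Run one round of Algorithm 1. The growth factor is $B$ in the first $r$ steps and $2$ afterwards.
2. All candidates beep. Those that detect no other beep are leaders.
3. These leaders beep, output "in" and halt. Nodes that hear them output "out" and halt.

By the observation above, a node halts exactly in the step in which it becomes stable, and the selected set is $I$.

*Time.* Let $x_t=\min(qB^{t-1},1/4)$. At the start of step $t\le r+1$, every node has $p\le x_t$. Put $y=\varepsilon/(4(d_v+1))$, and let $s$ be the first step with $x_s\ge y$. Since $x_{r+1}=1/4$, we have $s\le r+1$.

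A node sends its first beep in mode ready. So the probability that some node of $\Gamma[v]$ beeps before step $s$ is at most
$$(d_v+1)\sum_{t<s}x_t\le2(d_v+1)y=\varepsilon/2.$$
If none does, then $v$ starts step $s$ ready with $p_v=x_s\ge y$. Its height at the start of step $r+1$ is then at most $\log((d_v+1)/\varepsilon)+6r$. Lemma 3, applied from that step with error $\varepsilon/2$, gives the time bound.

*Beeps.* Heights never exceed $L$, so Lemma 3 also gives $\mathbb E\tau_v=O(\log N)$. Lemma 4 with $g=B$ yields $\sum_v\mathbb EX_v=O(B\mu)$.

A beep of $v$ in slot 1 is counted by $X_v$. If $v$ beeps in slot 2 and is not a leader, then it starts the next step as an unstable candidate, which is also counted by $X_v$. A leader sends two further beeps. The total is at most $2\sum_vX_v+2|I|$. ∎

### 5.2 Without collision detection

A terminating algorithm in this model must sometimes err [3, Lemma 4.2]. We check for rivals alongside the competition, so that the two costs add.

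**Theorem 3** *In the wake-on-beep model without collision detection, for every integer $2\le k\le N$ and constant $c\ge2$, there is an algorithm in which every node halts within $O(k\log N)$ rounds of waking. It outputs an MIS with probability at least $1-N^{-c}$. The expected number of beeps, other than wake-up beeps, is $O(\mu\log N/\log k)$.*

**Proof.** Let $m=\lceil C_1\log N/\log k\rceil$ and $M=m+\lceil C_2\log N\rceil$, where $C_1$ and $C_2$ are large in terms of $c$. A step consists of $k+2$ slots.

1. Run one round of Algorithm 1.
2. Each candidate beeps in one of $k$ test slots, chosen uniformly, and listens in the others. It *passes* if it hears nothing. The test does not affect its state in Algorithm 1.
3. A node that has passed in each of the last $m$ steps beeps, outputs "in" and halts. Nodes that hear it output "out" and halt.

Any node still running after $M$ steps outputs "out" and halts.

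Compare this with the execution that uses the same coins but has no announcements and no halting. In that execution, say that $v$ has a *false alarm* at step $t$ if it is not a leader at that step's test and passes in steps $t-m+1,\dots,t$.

Fix the coins of Algorithm 1. Since leaders remain leaders, a false alarm requires $v$ to have a candidate neighbor in each of these $m$ tests. To pass, $v$ must choose the same slot as that neighbor. So a false alarm at a given step has probability at most $k^{-m}$, and it is possible in at most $X_v$ steps. By Section 4.2, the probability of any false alarm is at most
$$k^{-m}\sum_v\mathbb EX_v=O(nN^{-C_1})\le\tfrac12N^{-c}.$$
By Lemma 3, all nodes are stable after $M-m$ steps, except with probability $\frac12N^{-c}$.

Suppose that neither failure occurs. Then only leaders announce, so by induction the two executions agree at all nodes that have not halted. Every leader announces within $m$ steps. The output is $I$, and at most $2\sum_vX_v+(2m+1)|I|$ beeps are sent.

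If a failure occurs, at most $3nM$ beeps are sent, which adds $O(1)$ to the expectation. The expected total is therefore $O(m\,\mathbb E|I|)$. Finally, $\mu\ge\mathbb E|I|-nN^{-c}\ge\frac12\mathbb E|I|$. ∎

## 6 Removing the bound on the number of nodes

We return to adversarial wake-up without collision detection, and now give the nodes no information about the network. The polynomial lower bound of [3] counts time from a node's own wake-up, while its neighbors continue to wake. We show that subpolynomial time suffices once the wake-ups around the node pause.

The floor now depends on the node's age. Let $f$ be a nondecreasing integer-valued function with $f\ge2$. A node wakes in wait₂ with $p=1/4$. In its $a$-th round it runs Algorithm 1 with floor $2^{-f(a)}$.

**Theorem 4** *Let $T$ be a positive integer such that*
$$f(T)\ge12+\log n\qquad\text{and}\qquad T\ge3f(2nT)+2000\ln\frac{n(n+1)}\varepsilon.$$
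*For each node $v$, the following holds with probability at least $1-\varepsilon$. Whenever $2T$ consecutive rounds pass in which $v$ is awake and no node of $\Gamma[v]$ wakes, $v$ is stable at their end and remains so.*

For a fixed $0<\alpha<1$, take $f(a)=2+\lceil(\log a)^{1/\alpha}\rceil$ and $\varepsilon=n^{-c}$. Both conditions then hold for some $T=2^{O((\log n)^\alpha)}$, since for such $T$ the right side of the second condition is polylogarithmic in $n$. The nodes need not know $T$.

**Proof.** Lemma 1 does not involve the floor. Lemmas 2 and 3 use it only to bound the weights of nodes of $S$ that sleep or hear a beep. They therefore remain valid when all nodes of $S$ are awake and have floors at most $q$.

Let $t_1$ be the round in which $v$ wakes. Let $t_2<t_3<\cdots$ be the later rounds in which a neighbor of $v$ wakes. There are at most $n$ rounds $t_i$. Let $E_i$ be the event that all of the following hold:

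- $t_i$ exists and $t_i-t_1\le2T(i-1)$;
- no node of $\Gamma[v]$ wakes in rounds $t_i+1,\dots,t_i+2T-1$;
- $v$ is unstable after round $t_i+2T-1$.

To bound $\Pr[E_i]$, condition on a history up to the start of round $t_i$ that satisfies the first item. We may assume that the adversary wakes no further neighbor of $v$, since doing so within the interval rules out $E_i$. We may then delete the sleeping neighbors of $v$.

From round $t_i+T$ on, all floors in $\Gamma[v]$ are at most $2^{-12}/n$. At the start of that round $v$ has run for at most $2nT$ rounds, so its height is at most $f(2nT)$. Lemma 3, applied to the next $T$ rounds, gives $\Pr[E_i]\le\varepsilon/n$.

Suppose that no $E_i$ occurs. Let $i$ be the first index for which $t_{i+1}$ does not exist or $t_{i+1}\ge t_i+2T$. The first two items hold for this $i$, so $v$ is stable after round $t_i+2T-1$. No interval of the kind in the theorem ends earlier. ∎

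## 7 Lower bounds

The bounds in this section hold for all anonymous algorithms that know $N$, with no restriction on their probabilities or memory. All nodes start together, which is allowed in both wake-up models.

An algorithm *succeeds on $G$ in time $T$* if, with probability at least $9/10$, all nodes decide within $T$ rounds and those that output "in" form an MIS. For $n\ge3$, let $H_n$ be the $n$-node graph consisting of $\lfloor(n-1)/2\rfloor$ disjoint edges and one or two isolated nodes.

Comparing an isolated node with the ends of an edge is a standard device [3, 6]. The $\Omega(\log n)$ term below is known, and we include its short proof.

**Theorem 5** *Let $3\le n\le N$ and $B\ge2$. Suppose that an algorithm, possibly with collision detection, sends at most $B$ beeps in expectation on every clique with at most $N$ nodes. If it succeeds on $H_n$ in time $T$, then*
$$T=\Omega\left(\log n+\frac{\log N}{\log B}\right).$$

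**Proof.** Let $F(t)$ be the probability that an isolated node beeps within $t$ rounds.

We first show that $F(T)>1/2$. Otherwise, with probability at least $0.4$, an isolated node stays silent for $T$ rounds and outputs "in". With probability at least $0.16$, both ends of a given edge have coins of this kind. They then hear nothing and both output "in", which contradicts success.

Next suppose that $F(t-1)\le1/2$. Consider a clique of size
$$m=\min\left(N,\left\lfloor\frac1{2F(t-1)}\right\rfloor\right),$$
with $m=N$ if $F(t-1)=0$. Until the first beep, all its nodes behave as isolated nodes. Counting the beeps of round $t$ that have no earlier beep in the clique gives
$$B\ge m\big(F(t)-F(t-1)\big)\big(1-F(t-1)\big)^{m-1}\ge\tfrac m2\big(F(t)-F(t-1)\big).$$

Put $\varphi(t)=\max(F(t),1/N)$. Since $1/m\le4\varphi(t-1)$, we get $\varphi(t)\le(8B+1)\varphi(t-1)$. We iterate from $\varphi(0)=1/N$ to the first $t$ with $F(t)>1/2$, and obtain
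$$T\ge\frac{\log(N/2)}{\log(8B+1)}.$$

For the other term, suppose that the two ends of an edge have acted identically so far. Given their common history, their next actions are independent and identically distributed, so they agree with probability at least $1/2$. The same holds for whether they have output "in". Each edge therefore fails with probability at least $2^{-T-1}$, independently of the others. Success on $H_n$ forces $T\ge\log n-O(1)$. ∎

Every MIS of a clique has one node, so Theorem 5 matches Theorem 2. In particular, $O(\mu)$ beeps force $\Omega(\log N)$ rounds even on a graph with three nodes.

**Theorem 6** *Let $N\ge4$ and $k\ge2$. Suppose that an algorithm without collision detection succeeds in time $T\le k\log N$ on every graph with at most $N$ nodes. Then an isolated node sends at least $\log N/(8\log(8k))$ beeps in expectation.*

**Proof.** For $x\in\{0,1\}^T$, let $\pi(x)$ be the probability that an isolated node beeps according to the pattern $x$ and outputs "in" by round $T$. Let $b$ be its expected number of beeps in these rounds. Let $P$ be the set of patterns with at most $2b$ ones. By Markov's inequality and the success assumption,
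$$\sum_{x\in P}\pi(x)\ge0.4.$$

Suppose that the coins at both ends of an isolated edge would each produce the pattern $x$ and the output "in" at an isolated node. Then neither end ever hears the other, and both output "in". By the Cauchy–Schwarz inequality, the edge fails with probability at least
$$\sum_{x\in P}\pi(x)^2\ge\frac{0.16}{|P|}.$$
Success on $\lfloor N/2\rfloor\ge N/3$ disjoint edges gives $\exp(-0.16N/(3|P|))\ge0.9$. Hence $|P|\ge N/2\ge\sqrt N$.

On the other hand,
$$|P|=\sum_{i\le2b}\binom Ti\le(8k)^{2b}\left(1+\frac1{8k}\right)^T\le(8k)^{2b}N^{1/4}.$$
So $(8k)^{2b}\ge N^{1/4}$, which is the claim. ∎

On an edgeless graph the MIS contains every node, so Theorem 6 matches Theorem 3.

## 8 Conclusions and future work

Given synchronous rounds and a bound $N$, MIS selection takes $O(\log N)$ rounds from each node's wake-up, without collision detection and without any control over when nodes wake. The competition costs an expected number of beeps proportional to the size of the MIS. Under wake-on-beep, the same process gives terminating algorithms whose trade-offs between time and beeps, wake-up beeps aside, are optimal in the worst case.

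We have not optimized the constants, and our beep bounds hold only in expectation. The main question left open concerns nodes with no knowledge of the network. Theorem 4 gives subpolynomial time after the latest nearby wake-up. We do not know whether this can be made polylogarithmic, or even logarithmic as in the classical message-passing algorithms [4].
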